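# Exact biobjective representations: optimal Manhattan coverage or uniformity with almost linearly many solver calls

Claude

*Autonomous unpublished manuscript*

## Abstract

A small representation of the nondominated set is most useful when it is much cheaper to obtain than the set itself. We ask how many calls to an exact single-objective solver are needed to find a representation of $k$ points that is exactly optimal with respect to coverage, or with respect to uniformity, in a biobjective problem. For the Manhattan metric we give a deterministic method that makes $k^{1+o(1)}$ calls, regardless of the size of the nondominated set and of the range or precision of the objective values. The bound holds for every compact feasible set in the criterion space, provided the solver accepts strict inequalities and the nondominated set is replaced by its closure.

Three lower bounds for deterministic criterion space methods delimit this result. Optimal uniformity requires $\Omega(k\log k)$ calls. For every $\ell_p$ metric with $p>1$, essentially one call per nondominated point is needed in the worst case, already for uniformity with four points or coverage with two. Finally, meeting a coverage bound and a uniformity bound together can require a number of calls linear in the size of the nondominated set, even in the Manhattan metric.

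## 1 Introduction

A Decision Maker (DM) who faces two conflicting objectives can examine only a few of the available tradeoffs. Each of them is obtained by solving a single-objective problem, which is often a hard integer program. Ideally the computational effort would depend only on the number of points the DM wants to see. Kidd et al. (2020) showed that this is so for *evaluating* a representation: the coverage error of $k$ given points can be found with $O(k)$ solver calls. Their Voronoi cut method also constructs representations with $O(k)$ calls, but it is a heuristic, recommended for $k=2^q+1$. In this paper we determine when an *optimal* representation can be found at a comparable cost.

Let $Y\subset\mathbb R^2$ be the nonempty compact set of feasible points of a biobjective minimization problem, and let $N$ be its nondominated set. A *representation* is a finite subset $R$ of the closure $\bar N$. Given an $\ell_p$ distance $d$, its coverage error and uniformity level (Sayın, 2000) are

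$$\Gamma(R)=\max_{y\in\bar N}\min_{y'\in R}d(y,y'),\qquad \Delta(R)=\min_{y,y'\in R,\ y\ne y'}d(y,y').$$

The *coverage problem* is to minimize $\Gamma(R)$ subject to $|R|\le k$. The *uniformity problem*, for $2\le k\le|N|$, is to maximize $\Delta(R)$ subject to $|R|=k$. If $Y$ is finite then $\bar N=N$. For mixed-integer programs the closure ensures that the optima are attained. Its points are feasible and weakly nondominated, and passing to it does not change the optimal values.

We access $Y$ only through *solver calls*. A call specifies a nonzero weight vector $\lambda\ge0$ and an intersection $P$ of finitely many open or closed half-planes. It either reports that $Y\cap P$ is empty, or returns

$$\inf\{\lambda^Ty: y\in Y\cap P\}$$

together with some minimizer if one exists. Calls and arithmetic are exact. Our methods use one half-plane per call, and their only strict inequalities are bounds on a single objective. For integer objective values these are ordinary $\varepsilon$-constraints. For continuous objective values they idealize the usual tolerance.

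We answer four questions.

1. *Can optimal representations be found with a number of calls that depends only on $k$?* For $p=1$ they can, and a simple method needs $O(k^2)$ calls for either problem (Theorem 1).

2. *How close to the cost of a heuristic can an exact method come?* Our main result (Theorem 2) is that for $p=1$ either problem can be solved deterministically with
$$k\cdot2^{O((\log k)^{2/3}(\log\log k)^{1/3})}=k^{1+o(1)}$$
calls. The exponent 1 is optimal, and for uniformity no deterministic method attains $O(k)$ (Theorem 3).

3. *Does the metric matter?* For $1<p\le\infty$, no deterministic method has any bound in terms of $k$ alone, once $k\ge4$ for uniformity or $k\ge2$ for coverage (Theorem 4).

4. *Can both measures be prescribed at once?* A deterministic method may then need $\Omega(|N|)$ calls, even for $p=1$ and $k=2$ (Theorem 5).

Section 2 discusses earlier work. Section 3 reduces both problems to one search problem and gives the quadratic method. Section 4 proves the main result, Section 5 proves the lower bounds, and Section 6 concludes.

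## 2 Review of existing methods

When $N$ is given as a list, both problems are solved in polynomial time by the algorithms of Vaz et al. (2015). Generating the list takes at least $|N|$ calls.

The insertion methods of Hamacher et al. (2007), Sylva and Crema (2007), Masin and Bukchin (2008) and Kidd et al. (2020) avoid the list, but they do not guarantee optimality for a given cardinality. Kidd et al. certify optimality when a complete equidistant representation is found, which need not exist. Ceyhan et al. (2019) and Doğan et al. (2022) work with a different measure, the coverage gap. For approximate dominance with a prescribed tolerance, Diakonikolas and Yannakakis (2009) bound the number of calls in terms of the smallest possible cardinality.

The closest work is by Demirović and Schwind (2020), who compute a biobjective representative set without generating $N$, using a number of calls polynomial in the size of the instance. The natural way to obtain such a bound is to combine a greedy feasibility test with bisection on the distance. For integer objective values of range $U$ this takes $O(k\log U)$ calls. The bounds below remove all dependence on the data, much as a strongly polynomial bound does.

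A related result comes from computational geometry. Abrahamsen et al. (2017) cover the $n$ points of a sorted array by $k$ equal intervals of minimum length in time $O(k^2\log^2n)$ or $O(3^k\log n)$. An array offers access by rank, which a solver does not. Their second bound is the closer in spirit to ours, but it is exponential in $k$.

We borrow three ideas. Lemma 1 is a version of the Voronoi cut of Kidd et al. (2020). The proof of Theorem 1 adapts the certificate argument from decision tree complexity (see Buhrman and de Wolf, 2002). Section 4 narrows an interval around an unknown optimum, as in parametric search (Megiddo, 1983).

Parametric search does not by itself give our bound. The greedy test is sequential, which is a well-known obstacle (see Chan and Huang, 2025), and even its first step can have arbitrarily many outcomes as the parameter varies.

## 3 Rounding chains

In this section and the next, $p=1$. Let $\tau(y)=y_1-y_2$. On $\bar N$ we have $d(y,y')=|\tau(y)-\tau(y')|$, a standard observation (see, for example, Emmerich, 2026). We may therefore work with the compact set $S=\tau(\bar N)$.

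Four calls give the two lexicographic optima, and hence $t_{\min}=\min S$ and $t_{\max}=\max S$. We assume $t_{\min}<t_{\max}$, since otherwise $|N|=1$. Let $S^+=(-\infty,t_{\min}]\cup S\cup[t_{\max},\infty)$ and define

$$\mathrm{down}(t)=\max\big(S^+\cap(-\infty,t]\big),\qquad \mathrm{up}(t)=\min\big(S^+\cap[t,\infty)\big),$$
$$t^<=\sup\big(S^+\cap(-\infty,t)\big),\qquad t^>=\inf\big(S^+\cap(t,\infty)\big).$$

**Lemma 1** *For any $t$, six calls determine these four numbers, and the corresponding points of $\bar N$ for those that lie in $S$.*

**Proof:** No call is needed if $t\notin[t_{\min},t_{\max}]$. We treat $t_{\min}<t<t_{\max}$; at an endpoint, only one half of the argument is needed.

One call on each side of the line $\tau=t$ gives $\mu=\min_{y\in Y}\max(y_1-t,y_2)$. Let $q=(t+\mu,\mu)$. No point of $Y$ is smaller than $q$ in both coordinates, and some point of $N$ is componentwise at most $q$. Hence a point $y\in N$ satisfies $\tau(y)<t$ exactly when $y_1<q_1$. Moreover, $q$ is the only point of the line that can belong to $N$.

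Two more calls give

$$z_2=\inf\{y_2:y\in Y,\ y_1<q_1\},\qquad z_1=\min\{y_1:y\in Y,\ y_2\le z_2\}.$$

By compactness, $z_1\le q_1$. If $z_1<q_1$, then $z=(z_1,z_2)$ belongs to $N$. If $z_1=q_1$, choose a minimizing sequence for $z_2$ inside $N$; it converges to $z$. In both cases $z\in\bar N$, and every $y\in N$ with $y_1<q_1$ has $y_1\le z_1$ and $y_2\ge z_2$. Thus $\tau(z)=t^<$. Two symmetric calls give $z'\in\bar N$ with $\tau(z')=t^>$.

Finally, $q\in N$ exactly when neither $z$ nor $z'$ dominates $q$, and $t\in S$ exactly when $q\in N$ or $t\in\{t^<,t^>\}$. This determines $\mathrm{down}(t)$ and $\mathrm{up}(t)$. □

We call $\varphi:\mathbb R\to\mathbb R$ a *rounding map* if it is nondecreasing, unbounded above and below, and satisfies $\varphi\circ\varphi=\varphi$. It follows that

$$\varphi(t')=\varphi(t)\quad\text{whenever $t'$ lies between $t$ and $\varphi(t)$, inclusive.}\tag{1}$$

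A *probe* of $\varphi$ at $t$ returns the one-sided limits $\varphi(t-)$ and $\varphi(t+)$, and the numbers $\inf\{t':\varphi(t')\ge t\}$ and $\inf\{t':\varphi(t')>t\}$. The identity, up and down are rounding maps. A probe of up returns $\mathrm{up}(t),t^>,t^<,\mathrm{down}(t)$, and a probe of down returns $t^<,\mathrm{down}(t),\mathrm{up}(t),t^>$. Each costs at most six calls.

A *chain* with $n$ stages consists of a number $x_0$, weights $w_i>0$, rounding maps $\varphi_i$, and a half-line $H=(b,\infty)$ or $H=[b,\infty)$. Its trajectory at the parameter $\delta\in\mathbb R$ is

$$x_i(\delta)=\varphi_i\big(x_{i-1}(\delta)+w_i\delta\big),\qquad i=1,\dots,n.$$

The argument of $\varphi_i$ is the *input* of stage $i$. It is strictly increasing in $\delta$, so

$$x_i(\delta\pm)=\varphi_i\big((x_{i-1}(\delta\pm)+w_i\delta)\pm\big).$$

All one-sided limits at $\delta$ are therefore found with $2n$ probes.

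Let $\xi(\delta)$ be the input of stage $n$, and let $h=\inf\varphi_n^{-1}(H)$. The *threshold* of the chain is the unique $\theta$ with $\xi(\theta-)\le h\le\xi(\theta+)$. We have $x_n(\delta)\notin H$ for $\delta<\theta$ and $x_n(\delta)\in H$ for $\delta>\theta$. Also,

$$\theta\le\delta\iff\xi(\delta+)\ge h,\qquad\theta\ge\delta\iff\xi(\delta-)\le h.\tag{2}$$

Thus $2n$ probes compare any given number with $\theta$. Since $\xi(\delta)-w_n\delta$ is nondecreasing, $|\theta|\le|\xi(0+)-h|/w_n$.

**Lemma 2** *Let $x_0=t_{\min}$ and let all weights be 1.*

*(i) The optimal uniformity level is the threshold of the chain with $k-1$ maps* up *and $H=(t_{\max},\infty)$.*

*(ii) The optimal coverage error is the threshold of the chain with the $2k$ maps* down, up, down, …, up, down, identity *and $H=[t_{\max},\infty)$.*

*Given the threshold, an optimal representation is found with $O(k)$ further calls.*

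**Proof:** For $\delta<0$ both chains satisfy $x_i(\delta)=t_{\min}+i\delta\notin H$, so $\theta\ge0$.

(i) Let $\delta>0$. If $x_{k-1}(\delta)\le t_{\max}$, then $x_0,\dots,x_{k-1}(\delta)$ are points of $S$ at least $\delta$ apart. Conversely, if $t_0<\dots<t_{k-1}$ are such points, then $x_i(\delta)\le t_i$ by induction. So $\theta$ is the optimal level, and the trajectory at $\theta$ attains it.

(ii) Let $\delta\ge0$, $l_j=x_{2j-2}(\delta+)$ and $c_j=x_{2j-1}(\delta+)$. Then $l_1=t_{\min}$, $c_j=\mathrm{down}(l_j+\delta)$ and $l_{j+1}=(c_j+\delta)^>$. By (2), $\theta\le\delta$ exactly when $c_k+\delta\ge t_{\max}$.

The point $c_j$ covers $[l_j,c_j+\delta]$ within distance $\delta$, and $S$ has no point strictly between $c_j+\delta$ and $l_{j+1}$. So if $c_k+\delta\ge t_{\max}$, the points $\min(c_j,t_{\max})\in S$ cover $S$.

Conversely, suppose $t_1\le\dots\le t_k$ in $S$ cover $S$ within distance $\delta$. We show by induction that $t_j\le l_j+\delta$, and hence that $t_j\le c_j$. This holds for $j=1$ because $t_{\min}$ is covered. For $j>1$, a point of $S^+$ beyond $c_{j-1}+\delta$ either exceeds $t_{\max}$ or is covered by one of $t_j,\dots,t_k$. It is therefore at least $t_j-\delta$, and so is $l_j$. Finally, $c_k+\delta\ge t_k+\delta\ge t_{\max}$. □

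A *gap* is a connected component of $\mathbb R\setminus S^+$. Our first method assumes that the gaps seen so far are the only ones, and corrects this assumption until it is harmless.

**Theorem 1** *For $p=1$, the coverage problem and the uniformity problem can each be solved with $O(k^2)$ calls.*

**Proof:** Take the chain of Lemma 2, which has $n\le2k$ stages. In each round, let $S'\supseteq S^+$ be the complement of the union of the known gaps, and let $x'$ be the chain that rounds to $S'$ instead of $S^+$. Its threshold $\theta'$ is computed without calls. We compare $\theta'$ with $\theta$ and stop if they are equal.

If $\theta'>\theta$, we apply Lemma 1 at the $n$ numbers $x'_{i-1}(\theta'-)+\theta'$. If $\theta'<\theta$, we use right limits instead. This reveals every gap whose closure contains one of these numbers. A round takes $O(n)$ calls.

Suppose the first $n+1$ rounds all fail. Choose $\delta^-<\theta<\delta^+$ so that none of their values $\theta'$ lies in $[\delta^-,\delta^+]$. For each up stage of the true chain, mark the gap containing its input at $\delta^+$, if there is one. For each down stage do the same at $\delta^-$. At most $n$ gaps are marked.

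Consider a round with $\theta'>\delta^+$, and let $\delta^+<\delta<\theta'$. Then $x'_n(\delta)<x_n(\delta^+)$. Let $i$ be the first stage with $x'_i(\delta)<x_i(\delta^+)$, and let $t'$ and $t$ be the respective inputs, so that $t'>t$. As $S'\supseteq S^+$, this cannot be a down or identity stage. Hence

$$t<t'\le x'_i(\delta)<\mathrm{up}(t).$$

The marked gap containing $t$ contains $t'$. It also contains $x'_i(\delta)\in S'$, so it is not yet known. Letting $\delta\uparrow\theta'$ along a sequence with the same $i$ shows that the round reveals this gap.

The case $\theta'<\delta^-$ is symmetric. Thus $n+1$ distinct marked gaps are revealed, a contradiction. □

## 4 An almost linear method

Let $T(n)$ be the least worst-case number of probes with which a deterministic method finds the threshold of a chain of at most $n$ stages. Clearly $T(1)=1$. In this section we show that $T(n)=n^{1+o(1)}$.

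The method predicts the trajectory by ignoring most of the rounding, and checks the prediction from the last stage backwards. By (1), the trajectory can escape from the prediction only at a stage whose value can be made independent of $\delta$. Every wrong prediction therefore yields some progress. The difficulty is that a long check might be spoiled in return for very little progress. We prevent this by following every check with an exact verification of a proportionally shorter initial piece.

### 4.1 Windows and cones

Let $n=rs$ with $r=2^L$ and $L\ge1$. A shorter chain can be padded by splitting a weight and inserting identity stages. *Block* $j$, for $1\le j\le r$, consists of the stages $(j-1)s+1,\dots,js$. Block 0 consists of stage 0.

We maintain a bounded open interval $W=(\alpha,\beta)$ containing $\theta$, called the *window*. It is initialized from the bound on $|\theta|$ above, and it only shrinks. Stage $i$ is *fixed* if $x_i$ is constant on $W$, that is, if $x_i(\alpha+)=x_i(\beta-)$. The *front* $f$ is the last block containing a fixed stage. It never decreases, and we recompute it with $O(n)$ probes whenever $W$ changes.

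To *settle* an auxiliary chain with $m$ stages, we compute its threshold $\theta'$ recursively and compare it with $\theta$. If they are equal, the whole method halts. Otherwise we replace $W$ by the component of $W\setminus\{\theta'\}$ that contains $\theta$. Afterwards the auxiliary chain ends in its half-line either for all $\delta\in W$ or for none, and we know which. The cost is $T(m)+O(n)$.

Let $a$ be a present or past value of the front, and let $V=(\alpha,\beta)$ be a present or past window. The *cone* $C=C(a,V)$ with *apex* $a$ is the family of intervals

$$C_i=\mathrm{conv}\{x_{as}(\delta)+(w_{as+1}+\dots+w_i)\delta:\ \delta\in V\},\qquad as\le i\le n.$$

Their endpoints $\ell_i\le u_i$ are known. For $i>as$ we have

$$\ell_i=\ell_{i-1}+w_i\alpha,\qquad u_i=u_{i-1}+w_i\beta,\qquad C_i=(\ell_i,u_i).\tag{3}$$

For a cone $C'$ with apex $a'$, we write $C'\subseteq C$ if $a'\ge a$ and $C'_i\subseteq C_i$ for all $i\ge a's$.

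The cone $C$ is *safe to block* $b$ if $x_i(\delta)\in C_i$ for all $\delta\in W$ and all $as\le i\le\min(bs,n)$. Every cone is safe to its apex, and safety persists when $W$ shrinks.

**Lemma 3** *If a cone $C$ with apex $a$ is safe to block $b$, then every cone $C(a',W)$ with $a\le a'\le b$ is contained in $C$.*

**Proof:** For $\delta\in W$ we have $x_{a's}(\delta)\in C_{a's}$. By (3), adding $(w_{a's+1}+\dots+w_i)\delta$ gives a point of $C_i$. Now take convex hulls. □

### 4.2 Confining a trajectory

Let $C$ be a cone with apex $a$, let $a<j\le j'\le r$, and let $I$ be the set of stages in blocks $j,\dots,j'$. The *shortcut* $v$ is the trajectory obtained by replacing the maps in blocks $a+1,\dots,j-1$ with the identity. If $j=a+1$, then $v=x$.

On $W$, the shortcut up to the end of $I$ is described by a chain of at most $|I|+s-1$ stages. Indeed, we may start at a fixed stage of block $a$ and add the weights of the skipped stages to that of the first stage of $I$.

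**Lemma 4** *There is a procedure* Confine$(C,j,j')$ *that uses $O(\log n)\cdot(T(|I|+s-1)+n)$ probes and either finds $\theta$ or shrinks $W$ until one of the following holds:*

*(i) $v_i(\delta)\in C_i$ for all $i\in I$ and $\delta\in W$;*

*(ii) for some $i\in I$, $v_i$ is constant on $W$ with a value outside $C_i$.*

**Proof:** For $g\in I$, let $\mathrm{High}_g(\delta)$ be the statement that $v_i(\delta)\ge u_i$ for some $i\in I$ with $i\le g$. We first express this statement by a chain.

Let $h_i=\inf\{t:\varphi_i(t)\ge u_i\}$. Choose $M$ larger than $u_i$, $h_i$ and $h_i-w_i\delta$ for all $i\in I$ and $\delta\in W$. For $i\in I$, replace $\varphi_i$ by

$$\psi_i(t)=\begin{cases}\varphi_i(t)&\text{if }\varphi_i(t)<u_i,\\ \max(t,M)&\text{otherwise.}\end{cases}$$

This is again a rounding map. It equals $\varphi_i$ to the left of $h_i$ and is known to the right of $h_i$, so a probe of $\psi_i$ costs at most one probe of $\varphi_i$.

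For $\delta\in W$, the new trajectory agrees with $v$ before the first $i\in I$ with $v_i(\delta)\ge u_i$, and it is at least $M$ from that stage on. Thus $\mathrm{High}_g(\delta)$ holds exactly when its value at stage $g$ lies in $[u_g,\infty)$. Settling this chain makes $\mathrm{High}_g$ constant on $W$.

Define $\mathrm{Low}_g$ in the same way from the inequalities $v_i(\delta)\le\ell_i$. It is settled by the mirror image of this construction, which uses $\min(t,-M)$ when $\varphi_i(t)\le\ell_i$, and the half-line $(\ell_g,\infty)$.

Settle both statements for the last $g\in I$. If both are false, (i) holds. Otherwise, binary search with $O(\log n)$ further settlements finds $g$ such that one of them is true at $g$ and both are false at $g-1$. Both count as false before $I$.

Suppose $\mathrm{High}_g$ is true. For all $\delta\in W$ we have $v_{g-1}(\delta)\le u_{g-1}$; if $g$ is the first stage of $I$, this follows from the definition of $C$. Hence

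$$v_{g-1}(\delta)+w_g\delta\le u_g\le v_g(\delta),$$

and (1) gives $v_g(\delta)=\varphi_g(u_g)$ throughout $W$. This is (ii). The case of $\mathrm{Low}_g$ is symmetric. □

### 4.3 The sweep

Fix a parameter $K\ge2$ and let $J_e=\lfloor2^e/K\rfloor$, so that $J_0=0$. The procedure Sweep$(e,j)$, of *level* $e$, processes the blocks $j,j-1,\dots,j-2^e+1$ and returns a cone. The window $W$ and the front $f$ are global.

**Sweep$(0,j)$**

1. Set $a:=f$ and record $A^j:=C(a,W)$.
2. If $j>a$, run Confine$(A^j,j,j)$. If moreover $j=r$, settle the same shortcut with the half-line $H$.
3. Record and return $E^j:=C(a,W)$, with the old apex and the new window.

**Sweep$(e,j)$ for $e\ge1$**

1. Set $f_0:=f$.
2. Run Sweep$(e-1,j)$.
3. Run Sweep$(e-1,j-2^{e-1})$. Let $E$ be the returned cone and $a$ its apex.
4. If $J_e\ge1$ and $a<r$, run Confine$(E,a+1,\min(a+J_e,r))$.
5. If $f>f_0+J_{e-1}$, go to Step 1. Otherwise return $E$.

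One execution of Steps 1–5 is a *pass*. A pass is repeated only after the front has advanced, so the procedure terminates.

**Lemma 5** *Suppose* Sweep$(e,j)$ *returns a cone $E$ with apex $a$. Then:*

*(a) the most recently recorded cones satisfy $A^j\supseteq E^j\supseteq A^{j-1}\supseteq\dots\supseteq E^{j-2^e+1}=E$;*

*(b) $E$ is safe to block $a+J_e$;*

*(c) if $e\ge1$, then $f\le a+J_e$.*

**Proof:** The case $e=0$ is immediate. Let $e\ge1$, assume the lemma for $e-1$, and consider the last pass. All cones recorded in it have their apex between $f_0$ and $f_0+J_{e-1}$.

The cone returned in Step 2 is safe to block $f_0+J_{e-1}$. By Lemma 3, it contains the cone $A^{j-2^{e-1}}$ recorded in Step 3. This joins the two sequences of inclusions and proves (a).

After Step 3, $E$ is safe to block $a+J_{e-1}$. If Step 4 is skipped, (b) is trivial. Otherwise its shortcut is $x$ itself. Outcome (ii) would then give a fixed stage beyond block $a+J_{e-1}\ge f_0+J_{e-1}$, and the pass would not be the last. So outcome (i) occurs, which is (b).

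Finally, $f\le f_0+J_{e-1}\le a+J_e$, which is (c). □

**Lemma 6** *If* Sweep$(L,r)$ *returns without having found $\theta$, then $f=r$.*

**Proof:** Assume, to the contrary, that $f<r$. By Lemmas 3 and 5,

$$C(f,W)\subseteq E^1\subseteq A^1\subseteq E^2\subseteq\dots\subseteq E^r\subseteq A^r.$$

We prove by induction on $j=f+1,\dots,r$ that

$$x_{(j-1)s}(\delta)\in E^j_{(j-1)s}\qquad\text{for all }\delta\in W.\tag{4}$$

For $j=f+1$ this follows from the inclusions.

Suppose (4) holds for $j$. The apex of $E^j$ is at most $f<j$, so the most recent Sweep$(0,j)$ executed Step 2. Let $v$ be its shortcut, and let $V\supseteq W$ be the window of $E^j$. The interval in (4) is the convex hull of $v_{(j-1)s}(V)$. As $v$ is nondecreasing, for each $\delta\in W$ there are $\delta_1\le\delta\le\delta_2$ in $V$ such that

$$v_i(\delta_1)\le x_i(\delta)\le v_i(\delta_2)\tag{5}$$

at $i=(j-1)s$. In block $j$, both $v$ and $x$ use the same nondecreasing maps, so (5) holds throughout that block.

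If Confine had outcome (ii), then (5) would give a fixed stage in block $j>f$. It therefore had outcome (i), and (5) gives $x_{js}(\delta)\in A^j_{js}$. For $j<r$ we have $A^j\subseteq E^{j+1}$, which completes the induction.

For $j=r$, Step 2 also ensured that $v_n(V)$ lies entirely inside or entirely outside $H$. By (5), the same is true of $x_n(W)$. This contradicts $\theta\in W$. □

The complete method runs Sweep$(L,r)$. If it has not halted, the last block contains a fixed stage. This is not stage $n$, because $\theta\in W$. The chain starting from that stage has fewer than $s$ stages and agrees with $x$ on $W$. Its threshold is therefore $\theta$, and we compute it recursively.

### 4.4 Computational complexity

Let $\rho(m)=\max\{T(m')/m':1\le m'\le m\}$, with $\rho(m)=0$ for $m<1$.

**Lemma 7** *For $n=rs$ and $K\ge2$ as above,*

$$T(n)/n\le O(\log^3n)\cdot\big(K\rho(2s-1)+\rho(2n/K)+Kr\big).$$

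**Proof:** Let $m_e$ be the total number of passes at level $e$. A pass that must be repeated advances the front by at least $J_{e-1}+1>2^{e-1}/K$. Passes at the same level do not overlap in time, so at most $2Kr/2^e$ of them must be repeated.

Each invocation has just one other pass. There is one invocation at level $L$, and there are at most $2m_{e+1}$ at level $e<L$. Hence

$$2^Lm_L\le r+2Kr,\qquad 2^em_e\le2^{e+1}m_{e+1}+2Kr,$$

and so $m_e\le3KrL/2^e$. In particular, there are at most $3KrL$ invocations at level 0 and at most $3KrL$ passes in total.

By Lemma 4, level 0 costs $O(KrL\log n)\cdot(s\rho(2s-1)+n)$ probes. This bound also covers the initialization and the final recursion.

At level $e\ge1$, Confine runs only if $J_e\ge1$. Its chains then have at most

$$(J_e+1)s\le2^{e+1}s/K\le2n/K$$

stages. These lengths sum to at most $6nL$ over the passes of one level, and to at most $6nL^2$ over all levels. The cost of these steps is therefore $O(\log n)\cdot(nL^2\rho(2n/K)+KrLn)$. Adding the two costs and using $L\le\log_2n$ proves the lemma. □

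We can now prove the main result.

**Theorem 2** *For $p=1$ and every nonempty compact $Y\subset\mathbb R^2$, the coverage problem and the uniformity problem can each be solved exactly by a deterministic method with*

$$k\cdot2^{O((\log k)^{2/3}(\log\log k)^{1/3})}$$

*solver calls. The implied constant is absolute.*

**Proof:** By Lemmas 1 and 2, it suffices to prove the corresponding bound for $T$.

First take $s=1$ and $K=4n$, after padding $n$ to a power of two. All $J_e$ then vanish, and only one-stage chains are solved recursively. Lemma 7 gives $\rho(n)\le n^{O(1)}$.

Now fix a large $n_0$, and set

$$\Lambda=\log_2n_0,\qquad\kappa=\lceil\Lambda^{1/3}(\log\Lambda)^{2/3}\rceil,\qquad\sigma=\lceil\Lambda^{2/3}(\log\Lambda)^{1/3}\rceil,$$

so that $\kappa\le\sigma$. Let $K=2^{\kappa+2}$ and $r=2^{\sigma+2}$. For $n<r$ we use the bound $\rho(n)\le r^{O(1)}$. For $r\le n\le n_0$ we pad the chain to a multiple of $r$, which at most doubles its length. Lemma 7 then gives

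$$\rho(n)\le Q\big(K\rho(n/2^\sigma)+\rho(n/2^\kappa)\big)+r^{O(1)},\qquad Q=O(\Lambda^3).$$

Unrolling this inequality produces a binary tree of depth at most $\Lambda/\kappa$. Along any branch, the factor $K$ occurs at most $\Lambda/\sigma$ times. Therefore

$$\rho(n_0)\le(2Q)^{\Lambda/\kappa}K^{\Lambda/\sigma}r^{O(1)}=2^{O(\Lambda\log\Lambda/\kappa+\kappa\Lambda/\sigma+\sigma)}=2^{O(\Lambda^{2/3}(\log\Lambda)^{1/3})}.\qquad\square$$

## 5 Lower bounds

In this section all instances are finite with $Y=N$, and a method is a deterministic algorithm that learns about $Y$ only through calls. A call with optimal value $\mu$ *excludes* the convex set $P\cap\{y:\lambda^Ty<\mu\}$, and an infeasible call excludes $P$. An answer remains valid when points outside its excluded set are added to $Y$.

Both problems need at least $k$ calls. Indeed, if $|Y|=k$ then the optimum is $Y$ itself, and a point that was never returned could be deleted without invalidating any answer.

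### 5.1 A superlinear bound for $p=1$

**Theorem 3** *Every method for the uniformity problem with $p=1$ makes $\Omega(k\log k)$ calls on some finite instance.*

**Proof:** We place $Y$ on the line $\{(t,-t)\}$ and measure distances in $t$. A call is then answered by the first or last point in an interval. It therefore suffices to describe $Y$ around one number $t$, the *query*.

An adversary declares finitely many points, and empty open intervals between them. It ensures that each query lies in an empty interval or is a declared point between two empty intervals. Any new declarations needed for this can be made arbitrarily close to $t$. Let $O$ be the open set of numbers that remain undecided. The declared points together with any finite subset of $O$ form a consistent instance.

The adversary also keeps a number $\delta$ and a set of *links* $(i,a,j,b)$. Here $j\ge i+2$ are integers, $a$ and $b$ are declared points, and $b-a>(j-i)\delta$. A link is *passable* if one can go from $a$ to $b$ through points of $Y$ in $j-i$ increasing steps of length at least $\delta$. Such a path must visit each of the *cells*

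$$Z_l=[a+(l-i)\delta,\ b-(j-l)\delta],\qquad i<l<j.$$

A cell is *fresh* if it lies in $O$. The cells of the current links will be disjoint and have their endpoints in $O$, and each current link will have a fresh cell.

Let $m=k-1$. Initially $\delta=1$, the only link is $(0,0,m,m+\frac12)$, and everything outside $[0,m+\frac12]$ is empty. We also declare $k$ points in $(0,\frac12)$. The initial link is passable exactly when the optimal uniformity level is at least $\delta$.

On receiving a query $t$, the adversary perturbs $\delta$ so that $t$ is not an endpoint of a cell. The invariants, and the finitely many strict inequalities introduced below, survive a small enough perturbation. Unless $t$ lies in the last fresh cell of a link, the adversary answers with declarations very close to $t$, which spoil at most one cell.

Suppose $t$ lies in the last fresh cell $Z_l$ of $(i,a,j,b)$. For a sufficiently small $\varepsilon>0$, the adversary declares the points $b'=\min Z_l+\varepsilon$ and $a'=\max Z_l-\varepsilon$, and declares $(b',a')$ empty. It replaces the link by the two *children* $(i,a,l,b')$ and $(l,a',j,b)$. If $l=i+1$, it takes $b'=\min Z_l-\varepsilon$ instead and omits the first child. It acts symmetrically if $l=j-1$. The new cells are end pieces of length $\varepsilon$ of the old cells, so all of them are fresh.

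The adversary also declares the points

$$\min Z_g+\varepsilon\Big(1+\frac{g-l}{m}\Big)\quad(l<g<j),\qquad \max Z_g-\varepsilon\Big(1+\frac{l-g}{m}\Big)\quad(i<g<l).$$

These avoid the new cells, and they lead from $b'$ to $b$ and from $a$ to $a'$ in steps longer than $\delta$. Since every path avoids $(b',a')$, the old link is passable exactly when one of its children is.

Suppose the method stops while a link remains. If $Y$ consists of the declared points alone, every current link has an empty cell. The initial link is then not passable, so the output has uniformity level below $\delta$. Adding the left endpoints of the cells of one current link gives a consistent instance with optimal level at least $\delta$. A correct method must therefore eliminate all links.

A link with $c$ cells is replaced only after $c$ queries have fallen in its cells. The links form a binary tree with $m-1$ nodes, in which a link with $c$ cells has a subtree of $c$ nodes. The sum of the subtree sizes of such a tree is $\Omega(m\log m)$. □

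### 5.2 The metrics with $p>1$

**Theorem 4** *Let $1<p\le\infty$, and consider the uniformity problem with $k\ge4$ or the coverage problem with $k\ge2$. For every exact method and every positive integer $q$, there is an instance $Y=N\subset\mathbb Q^2$ with $|N|\le q+2k+1$ on which the method makes more than $q$ calls.*

**Proof:** The adversary hides a complete equidistant representation, in the sense of Kidd et al. (2020). Let $m=k-1$ for uniformity and $m=2k$ for coverage, so that $m\ge3$.

Start from points $z^0=0,z^1,\dots,z^m$ whose successive differences alternate between $(2,-1)$ and $(1,-2)$. Keep $z^0$ and $z^m$ fixed. Let $\mathcal M$ be the set of configurations $(z^1,\dots,z^{m-1})$, in a small neighbourhood of this one, whose $m$ successive distances share a common value $D$.

We first show that each projection of $\mathcal M$ onto an interior point $z^i$ is an open map. The norm is continuously differentiable near both difference vectors. Its gradients there are proportional to $(2^{p-1},-1)$ and $(1,-2^{p-1})$, or to $(1,0)$ and $(0,-1)$ if $p=\infty$. The gradients $g_j$ and $g_{j+1}$ of successive steps are thus linearly independent.

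Consider the map sending a configuration and a number $D$ to $z^i$ and the $m$ residuals $d(z^{j-1},z^j)-D$. Its derivative is surjective if, for all $\zeta\in\mathbb R^2$ and $c\in\mathbb R^m$, the system

$$g_j^Te_j=\eta+c_j\quad(1\le j\le m),\qquad\sum_{j\le i}e_j=\zeta,\qquad\sum_{j>i}e_j=-\zeta$$

has a solution $e_j\in\mathbb R^2$, $\eta\in\mathbb R$. A side of $i$ with at least two steps is solvable for every $\eta$, because the kernels of two successive gradients span $\mathbb R^2$. At most one side has a single step, and we choose $\eta$ to suit it. The implicit function theorem now gives the claim.

Consequently, every nonempty relatively open subset of $\mathcal M$ contains a configuration whose interior points avoid any given finite set of lines.

The adversary maintains a finite rational set $F$, initially $\{z^0,z^m\}$, that is consistent with all answers. It also maintains a nonempty relatively open set $\mathcal O\subseteq\mathcal M$ whose configurations have two properties:

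- the points of $F$ and $z^1,\dots,z^{m-1}$ are distinct and mutually nondominated;
- no interior point $z^i$ lies in the closure of an excluded set.

Given a call $(\lambda,P)$, choose a configuration in $\mathcal O$ whose interior points avoid the lines bounding $P$. If some interior point lies in $P$, let $z^i$ minimize $\lambda^Tz^i$ among these. Add to $F$ a rational point $y\in P$ very close to $z^i$, such that $\lambda^Ty<\lambda^Tz^i$ and the coordinates of $y-z^i$ have opposite signs. In either case, answer the call according to $F$. Both properties hold for the chosen configuration and are open conditions, so we shrink $\mathcal O$ to a neighbourhood of it.

Suppose the method returns $R$ after at most $q$ calls. As $F$ is itself a consistent instance, we must have $R\subseteq F$ whenever $|F|\ge k$; in any case, we can choose a configuration in $\mathcal O$ with no interior point in $R$. Let $Y=F\cup\{z^1,\dots,z^{m-1}\}$, so that $|Y|\le q+m+1$. We may assume $R\subseteq Y$, since otherwise the output is invalid. In the left-to-right order of $Y$, the distance between two points strictly increases when either is replaced by a point further out.

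For uniformity, $\{z^0,\dots,z^m\}$ has level $D$. Two of the $m+1$ points of $R$ lie weakly between the same pair $z^{j-1},z^j$, and they are not that pair. Hence $\Delta(R)<D$.

For coverage, $\{z^1,z^3,\dots,z^{2k-1}\}$ has error $D$. If $\Gamma(R)\le D$, some point of $R$ is within distance $D$ of two of the $k+1$ points $z^0,z^2,\dots,z^{2k}$. Only the points $z^i$ with odd $i$ have this property. Hence $\Gamma(R)>D$.

These strict inequalities, and consistency with the answers, persist when the interior points are moved to nearby rational points. Thus $R$ is not optimal, a contradiction. □

The precision of these instances grows with $q$, so the theorem does not conflict with bisection. For $p=1$ the proof fails because all the gradients coincide, which confines each equidistant point to a known line.

### 5.3 Coverage and uniformity together

**Theorem 5** *Let $1\le p\le\infty$. Consider deciding, for a given $\gamma$, whether a two-point representation with $\Gamma(R)\le\gamma$ and $\Delta(R)\ge2\gamma$ exists. There are arbitrarily large instances, with integer coordinates of size $O(|N|)$, on which every method for this problem makes at least $(|N|-2)/6$ calls.*

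**Proof:** Again we use points $(t,-t)$ and measure distances in $t$. Let $n$ be a positive multiple of 4 and let $\gamma=3n$. The instance consists of the following $3n+2$ integers:

- $0$ and $10n$;
- the multiples of 4 in $(n,3n)$;
- all integers in $[4n,6n]$;
- the integers congruent to 2 modulo 4 in $(7n,9n)$.

Suppose $R=\{a,b\}$ with $a<b$ meets both bounds. Covering $0$ and $10n$ forces $a<3n$ and $b>7n$. Covering $4n$ and $6n$ then forces $a\in(n,3n)$ and $b\in(7n,9n)$. Thus $b-a\equiv2\pmod4$, and so $b-a\ge6n+2$. But then the point $a+3n+1$ is not covered. The answer is therefore no.

If any one of the $n/2$ integers $a\equiv2\pmod4$ in $(n,3n)$ is added, then $\{a,a+6n\}$ meets both bounds. The method must therefore exclude all of these integers. They are separated by points of $Y$, while an excluded set is convex and disjoint from $Y$. Each call thus excludes at most one of them, and $n/2=(|N|-2)/6$ calls are needed. □

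## 6 Conclusion

For two objectives and the Manhattan metric, a representation of any cardinality $k$ with optimal coverage, or with optimal uniformity, can be found with $k^{1+o(1)}$ solver calls. Asymptotically, exact optimization thus costs little more than evaluating one representation. A deterministic bound in terms of $k$ alone is impossible in general for the Euclidean and Chebyshev metrics, and also when both measures are prescribed together.

The main bound is asymptotic, and we have not carried out a computational study. For the small cardinalities typical of applications, the method of Theorem 1 is the more natural one to implement, and bisection may be cheaper when the objective range is moderate. It remains open whether $O(k\log k)$ calls suffice.
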